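\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{Co}[Tm]{Corollary}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\title{Time encoding below the rate of innovation in shift-invariant subspaces of mixed Lebesgue space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} An array of time encoding machines turns a time-space signal into spikes, and each spike gives one linear equation. We ask whether exact recovery needs as many spikes as the signal has coefficients. We consider the unit ball of a shift-invariant space with a continuous compactly supported generator, and causal machines with arbitrary continuous test functions. For integrate-and-fire machines, the worst-case firing rate cannot be below the rate of innovation. For crossing machines it can, if and only if some quotient of two shifts of the generator fails to have generalized bounded variation in time. In a classical family of refinable generators, the optimal rate jumps from one spike per coefficient to exactly one half. Finally, for a Baire-typical continuous generator in the Wiener amalgam space, a single spike determines every signal in the unit ball.

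\medskip
\noindent\textbf{Keywords:} time encoding machine; semi-adaptive sampling; rate of innovation; shift-invariant space; mixed Lebesgue space; bounded variation

\medskip
\noindent\textbf{MR(2020) Subject Classification:} 94A20, 46E22, 26A45.

\section{Introduction}

A sensor observing a time-varying field may report the instants at which its input meets a threshold, instead of reporting amplitudes. The cost of such a device is the number of these reports, called spikes. It is therefore natural to ask how few spikes can determine a signal.

We write points of $\R^{d+1}$ as $(x,y)$, with time $x\in\R$ and position $y\in\R^d$. All functions are real-valued. For $1\le p,q\le\infty$, the norm of the mixed Lebesgue space $L^{p,q}(\R^{d+1})$ is the $L^q$-norm in $y$ followed by the $L^p$-norm in $x$ \cite{bp}, and $\ell^{p,q}(\Z^{d+1})$ is its discrete analogue. Let $W_0$ be the Banach space of continuous functions with
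$$\|\varphi\|_{W_0}=\sum_{k\in\Z^{d+1}}\ \sup_{k+[0,1]^{d+1}}|\varphi|<\infty .$$
A generator $\varphi\in W_0$ defines the shift-invariant space
$$V_{p,q}(\varphi)=\Big\{f_c=\sum_{k\in\Z^{d+1}}c_k\,\varphi(\cdot-k):\ c\in\ell^{p,q}(\Z^{d+1})\Big\}.$$
If the shifts of $\varphi$ form a Riesz sequence, this is a reproducing kernel subspace of $L^{p,q}(\R^{d+1})$ \cite[Example 2.1]{js}. It has one coefficient per unit volume, so its rate of innovation is $1$.

Time encoding machines (TEMs) were introduced for bandlimited signals by Lazar and T\'oth \cite{lt}, and were extended to shift-invariant spaces by Gontier and Vetterli \cite{gv}. Jiang and Sun \cite{js} placed a crossing machine (C-TEM) or an integrate-and-fire machine (IF-TEM) at each point of a spatial array. They proved parallel recovery theorems for the two kinds, valid when sensors and spikes are dense enough. Arrays for video signals are studied in \cite{asv}. Recently Naaman, Kvich and Eldar \cite{nke} approached one spike per coefficient by means of an analog front end. This agrees with the necessary density for stable sampling on a fixed set \cite{la,ag}.

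However, a TEM reports more than samples. Its definition says that an equation holds at each spike, and also that the equation fails between spikes. The theorems above reconstruct the signal from the equations alone. The resulting inequalities have been used to improve approximate reconstruction \cite{rmkt}, but we know of no study of the following question. \emph{Can the silence between spikes reduce the firing rate needed for exact recovery?}

The setting of \cite{js} is the right one for this question, since it allows generators that are merely continuous, whereas the main theorems of \cite{gv} require an $H^1$ generator. Let $\rho_{C}(\varphi)$ and $\rho_{IF}(\varphi)$ be the infima of the worst-case firing rates of arrays that are injective on the unit ball. The machines are causal and have continuous test functions; see Section 2. We prove the following for all $p,q$.
\begin{itemize}
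\item If $\varphi\neq0$ is continuous and compactly supported, then $\rho_{IF}(\varphi)=1$. Moreover, $\rho_C(\varphi)=1$ if all quotients of shifts of $\varphi$ have generalized bounded variation in time, and $\rho_C(\varphi)<1$ otherwise (Theorem \ref{Tmain}).
\item For a typical generator supported in $[0,S]^{d+1}$, one has $\rho_C(\varphi)=S^{-(d+1)}$. This holds in classes with any modulus of continuity $\omega$ such that $\omega(h)/h\to\infty$. For a typical $\varphi\in W_0$, one spike determines the whole signal (Theorem \ref{Tgen}).
\item Along the four-coefficient refinable functions that reproduce affine functions, multiplied by a hat function in space, $\rho_C$ jumps from $1$ to $1/2$ at an explicit parameter (Example \ref{Ex}).
\end{itemize}
The upper bound $1$ is an elementary count. The content lies in the lower bounds, which hold for arbitrary feedback rules, and in the constructions below $1$. These constructions use irregular test functions. Their decoders are uniformly continuous in the spike times, but we give no rate for this continuity and make no claim about bit rates. We prove no lower bound for generators without compact support.

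Geometrically, a machine sweeps a convex set of signals by a moving hyperplane. The closest precedents for our constructions are the Peano curves with convex initial images of Pach and Rogers \cite{pr} and Vince and Wilson \cite{vw}, and especially the planar example of Bochi and Milet \cite{bm}, whose tangent lines vary continuously; see also \cite{pa}. In those works the cutting lines may be chosen freely. Here the generator prescribes the direction of the hyperplane at each instant, and only its offset is free. A different gain from adaptivity was found by Krieg, Novak and Ullrich \cite{knu}, who approximate a vector in $\R^m$ from about $\log_2m$ adaptive continuous measurements.

Section 2 defines the firing rate and proves the lower bounds. Section 3 constructs test functions that force prescribed pairs of signals to fire at different times. Section 4 applies them to time-space signals.

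\section{Firing rates in shift-invariant subspaces of $L^{p,q}(\R^{d+1})$}

In this section, we fix the model and bound the number of dimensions that one spike can remove. Put
$$B_{p,q}=\{f_c:\|c\|_{\ell^{p,q}}\le1\},\qquad B=B_{\infty,\infty},\qquad V=V_{\infty,\infty}(\varphi).$$
Then $B_{p,q}\subset B$. The set $B$ is compact for locally uniform convergence, being a continuous image of the product $[-1,1]^{\Z^{d+1}}$. Our machines are those of \cite{gv,js}, with the causality requirement stated in \cite{gv}.

\begin{Df}
A TEM assigns to each input $g$ strictly increasing spike times $\{t_n\}_{n\in\Z}$, with $t_n\to\pm\infty$ as $n\to\pm\infty$. For every $t$, the spikes in $(-\infty,t]$ depend only on $g|_{(-\infty,t]}$. The set $\{t_i:i\le n-1\}$ determines a continuous test function $\Phi_n$ on $(t_{n-1},\infty)$, and $t_n$ is the smallest $t>t_{n-1}$ such that
$$g(t)=\Phi_n(t)\quad\mbox{(C-TEM)},\qquad\mbox{or}\qquad \int_{t_{n-1}}^tg(u)e^{\alpha(u-t)}du=\Phi_n(t)\quad\mbox{(IF-TEM)}.$$
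Here $\alpha\ge0$ is fixed.
\end{Df}
No regularity is required of the rule that produces $\Phi_n$ from the earlier spikes.

\begin{Df}
An array consists of a relatively separated set $\Gamma\subset\R^d$ and a TEM at each $y\in\Gamma$, with inputs $f(\cdot,y)$, $f\in B_{p,q}$. Let $\Lambda(f)\subset\R\times\Gamma$ be the set of all spikes of $f$. The firing rate of the array is
$$\limsup_{L\to\infty}\ L^{-(d+1)}\sup_{f\in B_{p,q}}\ \sup_{z\in\R^{d+1}}\#\big(\Lambda(f)\cap(z+[0,L]^{d+1})\big).$$
We denote by $\rho_C(\varphi)$ and $\rho_{IF}(\varphi)$ its infimum over the arrays of C-TEMs and of IF-TEMs, respectively, for which $\Lambda$ is injective on $B_{p,q}$.
\end{Df}

A \emph{chain} in a set $P\subset\R$ is a finite sequence $s_0<\dots<s_m$ in $P$. We write $\Delta_ig=g(s_i)-g(s_{i-1})$, and $g\in BV(P)$ means that $\sum_i|\Delta_ig|$ is bounded over all chains in $P$. A continuous function has \emph{generalized bounded variation} on a set if that set is a countable union of compact sets $P$ with $g\in BV(P)$; see \cite[Chapter VII]{sa}.

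\begin{Df}\label{Dr}
Let $E$ be a linear space of continuous functions on an interval $J$. Its roughness $r(E)$ is the least integer $r\ge0$ with the following property: $J$ is a countable union of compact sets $P$, each carrying a positive $u\in C(P)$ such that
$$\{g\in E:\ g/u\in BV(P)\}$$
has codimension at most $r$ in $E$. We put $r(\varphi)=\sup_{y}r(\{f(\cdot,y):f\in V\})$.
\end{Df}

Roughness does not increase on passing to a subspace or a subinterval. If $\dim E=N\ge1$, then $r(E)\le N-1$. Indeed, we can cover $J$ by countably many compact sets on which either all of $E$ vanishes or some $e\in E$ has no zero, and take $u=|e|$ in the second case.

Suppose that $\varphi$ is supported in $[0,S]^{d+1}$, where $S$ always denotes a positive integer. At most $S^{d+1}$ shifts are nonzero on a segment $[n,n+1]\times\{y\}$, so
\begin{equation}\label{rS}
r(\varphi)\le S^{d+1}-1.
\end{equation}
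Moreover, $r(\varphi)=0$ if and only if, for all $y\in\R^d$ and $(k_1,k_2)\in\Z\times\Z^d$,
\begin{equation}\label{quot}
x\mapsto\frac{\varphi(x-k_1,y-k_2)}{\varphi(x,y)}\quad\mbox{has generalized bounded variation on }\{x:\varphi(x,y)\ne0\}.
\end{equation}
For sufficiency, take $u$ to be the modulus of a shift, as above. For necessity, note that if $g/u$ and $e/u$ belong to $BV(P)$, then $g/e\in BV(P\cap\{|e|\ge1/n\})$. In particular, $r(\varphi)=0$ if every $\varphi(\cdot,y)$ has bounded variation.

\begin{Tm}\label{Tlow}
Let $\varphi\ne0$ be continuous and compactly supported. Then, for all $1\le p,q\le\infty$ and $\alpha\ge0$,
$$\rho_{IF}(\varphi)\ge1,\qquad \rho_C(\varphi)\ge\frac1{1+r(\varphi)}.$$
\end{Tm}

The proof rests on a statement about a single spike.

\begin{Lm}\label{Lfib}
Let $J=(t_0,\infty)$ and $\Phi\in C(J)$. Let $v\mapsto g_v$ be a linear map from a finite-dimensional space $X$ into $C(J)$ whose range has roughness at most $r$. Let $C\subset X$ be a nonempty convex set such that, for each $v\in C$, the equation $g_v(t)=\Phi(t)$ has a smallest solution $\tau(v)\in J$. Then $\tau$ is constant on a nonempty convex set $C'\subset C$ with $\dim C'\ge\dim C-1-r$.
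\end{Lm}
\noindent{\bf Proof}\ A translation of $C$ can be absorbed into $\Phi$. Passing to the relative interior and restricting $X$, we may thus assume that $C$ is open in $X$. Fix an inner product and write $g_v(t)=\langle v,\mathbf a(t)\rangle$ with $\mathbf a$ continuous.

It suffices to find $t\in J$ and a nonempty, relatively open convex set $C'\subset C$ of the required dimension such that
\begin{equation}\label{face}
g_v\le\Phi\ \mbox{ on }(t_0,t],\qquad g_v(t)=\Phi(t),\qquad v\in C'.
\end{equation}
Indeed, for each $s\in(t_0,t]$ the affine function $v\mapsto\Phi(s)-g_v(s)$ is then nonnegative on $C'$, so it vanishes everywhere or nowhere on $C'$. All $v\in C'$ therefore have the same nonempty set of solutions in $(t_0,t]$.

Refine the cover in Definition \ref{Dr} so that on each $P$ either $\mathbf a=0$, or $g_e>0$ for some unit vector $e$. The function $\Phi-g_v$ has constant sign on $(t_0,\tau(v))$. By Baire's theorem, after possibly changing the signs of $\Phi$ and of all $g_v$, there are a set $P$ of the cover and an open ball $U\subset C$ such that
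$$A=\{v\in U:\ \tau(v)\in P,\ \ g_v<\Phi\mbox{ on }(t_0,\tau(v))\}$$
is dense in $U$. After shrinking and translating, $U$ is centered at $0\in A$.

Suppose that $\mathbf a=0$ on $P$. For $v\in A$, both $\mathbf a$ and $\Phi$ vanish at $\tau(v)$, so this time solves the equation for every vector. Hence $\tau$ takes one value $t$ on $A$, and \eqref{face} holds with $C'=U$ by density.

Now suppose that $m=\min_Pg_e>0$. Extend the weight $u$ to a positive continuous function on $J$ and divide $\Phi$ and all $g_v$ by it. Then $X_0=\{w:g_w\in BV(P)\}$ has codimension at most $r$. Let $\ell(s)$ be the variation on $P\cap[s,\infty)$ of the orthogonal projection of $\mathbf a$ onto $X_0$. This function is bounded, nonnegative and nonincreasing, and
\begin{equation}\label{var}
|g_w(s)-g_w(s')|\le|w|\,(\ell(s)-\ell(s')),\qquad w\in X_0,\quad s<s'\mbox{ in }P.
\end{equation}
For $\eps>0$, the set $\{s\in P:\Phi(s)\le\eps\ell(s)g_e(s)\}$ contains $\tau(0)$. It also contains its infimum $t$, because $\ell$ is nonincreasing. Put
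$$C'=\{\eps\ell(t)e+w:\ w\in X_0,\ g_w(t)=0,\ |w|<\eps m\}.$$
This set has dimension at least $\dim X-1-r$, and lies in $U$ if $\eps$ is small.

Let $v=\eps\ell(t)e+w\in C'$. Then $g_v(t)\ge\Phi(t)$. For $s\in P$ with $s<t$, the minimality of $t$ and \eqref{var} give
$$\Phi(s)-g_v(s)>\eps(\ell(s)-\ell(t))g_e(s)-|g_w(s)|\ge0.$$
Hence, for small $\eta>0$, every $v'$ close enough to $v-\eta e\in U$ satisfies $g_{v'}<\Phi$ on $P\cap(t_0,t)$. If also $v'\in A$, then $\tau(v')\ge t$, so $g_{v'}\le\Phi$ on all of $(t_0,t]$. Letting $v'\to v-\eta e$ within $A$, and then $\eta\to0$, we obtain \eqref{face}.\eop

\noindent{\bf Proof of Theorem \ref{Tlow}}\ Consider an injective array of finite firing rate. Put $r=r(\varphi)$ for C-TEMs. For IF-TEMs put $r=0$; the functions compared with $\Phi_n$ are then of class $C^1$, so they form a space of roughness $0$.

Let $C$ consist of the $f_c$ with $\|c\|_{\ell^{p,q}}\le1$ and $c$ supported in $\{0,\dots,n-1\}^{d+1}$. Finitely many shifts of $\varphi$ are linearly independent, as one sees by taking Fourier transforms. Thus $\dim C=n^{d+1}$. The signals in $C$ vanish outside $(0,L)^{d+1}$, where $L=n+S$ and, after an integer shift, $\varphi$ is supported in $[0,S]^{d+1}$. Let $N(L)<\infty$ be the largest number of spikes in $[0,L]^{d+1}$ of a signal in $B_{p,q}$, and let $M(L)=O(L^d)$ be the number of sensors in $[0,L]^d$. The other sensors give the same output for all signals in $C$.

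Take one of the $M(L)$ sensors. By causality, all signals in $C$ have the same spikes there up to time $0$, and hence the same next test function. By Lemma \ref{Lfib}, we may replace $C$ by a nonempty convex subset on which the next spike is also the same, losing at most $1+r$ dimensions. Repeat this until a common spike later than $L$ is reached. After that spike the inputs vanish, so all later spikes agree. Then pass to the next sensor.

Each step fixes a new spike of every remaining signal, so there are at most $N(L)+M(L)$ steps. At the end $\Lambda$ is constant on the remaining set, which must be a single point. Therefore
$$n^{d+1}\le(1+r)\big(N(L)+M(L)\big).$$
Divide by $L^{d+1}$ and let $n\to\infty$.\eop

\section{Separation property}

In this section, we show how unbounded variation lets one test function distinguish signals that no single sample distinguishes. Let $I=[a,b]$, let $Q\subset C(I)$ be a nonempty compact set, and let $P\subset I$ be a nonempty perfect set. A \emph{portion} of a set is a nonempty intersection of it with an open interval. Norms in this section are supremum norms.

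A function $\Phi\in C(I)$ is a \emph{sweep} for $Q$ if $\Phi(a)>f(a)$ and $\Phi(b)<f(b)$ for all $f\in Q$. Sweeps form an open subset of $C(I)$. We say that $f$ \emph{touches} $\Phi$ at $t$ if $f\le\Phi$ on $[a,t]$ and $f(t)=\Phi(t)$. The first meeting with a sweep is a touch, and touching is a closed condition on $(f,t)$. We say that $\Phi$ \emph{separates} a set $Z\subset Q\times Q$ if there is no $(f,g)\in Z$ such that $f$ and $g$ touch $\Phi$ at a common time.

\begin{Df}
For a nonempty set $Z\subset Q\times Q$, put
$$D_Z(s,t)=\inf_{(f,g)\in Z}\max\{f(s)-f(t),\ g(s)-g(t)\}.$$
We call $Z$ steep on $P$ if, in every portion of $P$, there are chains with arbitrarily large $\sum_iD_Z(s_{i-1},s_i)$.
\end{Df}
The function $D_Z$ is continuous, because $Q$ is equicontinuous. If both members of a pair in $Z$ touch $\Phi$ at $t$, then
\begin{equation}\label{key}
\Phi(s)-\Phi(t)\ge D_Z(s,t),\qquad a\le s\le t.
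\end{equation}
So a test function separates $Z$ if it descends more slowly than $D_Z$ permits. Steepness allows it to descend any distance in this way, in an arbitrarily short time.

\begin{Tm}\label{Tsep}
If $Z_1,Z_2,\ldots\subset Q\times Q$ are steep on $P$, then some sweep separates $\bigcup_nZ_n$. If $P=I$, such sweeps are residual among all sweeps.
\end{Tm}

We treat the sets $Z_n$ one at a time. The following notion lets us confine the descent to $P$. A finite set $F\subset P\cap(a,b)$ is an \emph{$\eta$-guard} for $\Phi$ if, for all $f\in Q$ and $t\in I$,
$$f\le\Phi\mbox{ on }F\cap[a,t)\quad\Longrightarrow\quad f(t)\le\Phi(t)+\eta .$$

\begin{Lm}\label{Lstep}
Let $Z$ be steep on $P$, let $\eta>0$, and let $\Phi\in C(I)$ have an $\eta$-guard. There is $\mu>0$ such that, for every $\eta'>0$, some $\Phi'\in C(I)$ has the following properties:
\begin{enumerate}
\item[(i)] $\|\Phi'-\Phi\|\le4\eta$, and $\Phi'$ has an $\eta'$-guard;
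\item[(ii)] every $\Psi\in C(I)$ with $\|\Psi-\Phi'\|\le\mu$ separates $Z$.
\end{enumerate}
\end{Lm}
\noindent{\bf Proof}\ Subtracting $\Phi$ from all functions changes the sums in the definition of steepness by a bounded telescoping term. So we may assume that $\Phi=0$. Write $D=D_Z$.

Let $\xi_1<\dots<\xi_n$ be the guard. Choose disjoint closed intervals $J_k\subset(a,b)$, with $\xi_k$ in the interior of $J_k$, on which every $f\in Q$ oscillates by at most $\eta$. For $f\in Q$ and $t\in I$ we have:
\begin{equation}\label{star}
\mbox{if }\ \min_{J_k}f\le-\eta\ \mbox{ for every }J_k\subset[a,t),\quad\mbox{then }f(t)\le2\eta.
\end{equation}
Indeed, $f(\xi_k)\le0$ for these $k$. If $t$ lies in none of the intervals, the guard gives $f(t)\le\eta$. If $t\in J_l$, it gives $f(\xi_l)\le\eta$, and so $f(t)\le2\eta$.

\emph{Choice of levels.} In the part of $P$ interior to each $J_k$, choose a chain with $\sum_iD(s_{i-1},s_i)>7\eta$. Choose $\mu\in(0,\eta)$ so that $\sum_i(D(s_{i-1},s_i)-4\mu)>6\eta$ for all these chains. On each chain define
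$$\theta_0=4\eta,\qquad\theta_i=\theta_{i-1}-D(s_{i-1},s_i)+4\mu .$$
No step lowers $\theta_i$ by more than $\eta$. End the chain at the first index with $\theta_i\le-2\eta$. Then begin it at the last index with $\theta_i\ge4\eta$, and reset that value to $4\eta$. After renumbering,
\begin{equation}\label{lev}
\theta_0=4\eta,\quad \theta_m\le-2\eta,\quad -3\eta\le\theta_i\le4\eta,\quad \theta_{i-1}-\theta_i\le D(s_{i-1},s_i)-4\mu .
\end{equation}
Choose disjoint open intervals $U_i\subset J_k$ with $s_i\in U_i$, such that $D>D(s_{i-1},s_i)-\mu$ on $U_{i-1}\times U_i$. None of these choices involves $\eta'$.

\emph{Construction of $\Phi'$.} Fix an integer $l\ge14\eta/\eta'$. As $P$ is perfect, each $U_i$ contains points $\zeta_0<\dots<\zeta_{l+1}$ of $P$ such that every $f\in Q$ oscillates by at most $\eta'/2$ on $[\zeta_0,\zeta_{l+1}]$. Put
$$\Phi'(\zeta_j)=4\eta-\frac jl(4\eta-\theta_i)\quad(0\le j\le l),\qquad\Phi'(\zeta_{l+1})=4\eta,$$
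and interpolate linearly. Do this for all $k$ and $i$, and put $\Phi'=4\eta$ elsewhere. Then $\|\Phi'\|\le4\eta$ and $\min_{U_i}\Phi'=\theta_i$.

(i) Let $F'$ be the set of all the points $\zeta_j$, and suppose that $f\le\Phi'$ on $F'\cap[a,t)$. If $t\in(\zeta_j,\zeta_{j+1}]$ in one of the $U_i$, then
$$f(t)\le f(\zeta_j)+\eta'/2\le\Phi'(\zeta_j)+\eta'/2\le\Phi'(t)+\eta'.$$
Otherwise $\Phi'(t)=4\eta$. Each $J_k$ contains a point of $F'$ where $\Phi'\le-2\eta$, so \eqref{star} gives $f(t)\le2\eta$. Thus $F'$ is an $\eta'$-guard.

(ii) Suppose that $(f,g)\in Z$ and that both functions touch $\Psi$ at $t$. Since $\min_{J_k}\Psi\le-\eta$ for every $k$, \eqref{star} gives $\Psi(t)=f(t)\le2\eta$. Hence $\Phi'(t)<4\eta$, so $t$ lies in some $U_i$ with $i\ge1$. Take $s\in U_{i-1}$ with $\Phi'(s)=\theta_{i-1}$. By \eqref{lev},
$$\Psi(s)-\Psi(t)\le\theta_{i-1}-\theta_i+2\mu\le D(s_{i-1},s_i)-2\mu<D(s,t).$$
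This contradicts \eqref{key}.\eop

\noindent{\bf Proof of Theorem \ref{Tsep}}\ Let $M>1+\max_Q\|f\|$ and $\eta_1=1/8$. Take a chain in $P\cap(a,b)$ with at least $32M$ steps, contained in an interval on which every $f\in Q$ oscillates by at most $1/16$. Let $\Phi_1$ equal $M$ before the chain and $-M$ after it, and descend piecewise linearly in equal steps along it. The chain is an $\eta_1$-guard for $\Phi_1$. Along the chain this follows as in (i) above, and after the chain the condition is vacuous.

Given $\Phi_n$ with an $\eta_n$-guard, apply Lemma \ref{Lstep} to $Z_n$. It gives $\mu_n$, and then a function $\Phi_{n+1}$ with an $\eta_{n+1}$-guard, where we choose $\eta_{n+1}=\min\{\eta_n/2,\mu_n/8\}$. The functions $\Phi_n$ converge uniformly to some $\Psi$, and $\|\Psi-\Phi_n\|\le8\eta_n$. For $n=1$ this shows that $\Psi$ is a sweep. Also $\|\Psi-\Phi_{n+1}\|\le\mu_n$, so $\Psi$ separates every $Z_n$.

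If $P=I$, then for any sweep and any $\eta>0$, a fine enough grid is an $\eta$-guard. By Lemma \ref{Lstep}, the sweeps separating $Z_n$ contain a dense open set of sweeps.\eop

We will use a finite-dimensional form of this theorem. Let $e_1,\dots,e_N$ span a space $E\subset C(I)$. Call $h\in E$ \emph{dominant} on $P$ if there is $\kappa>0$ such that
$$\sum_i\Big(|\Delta_ih|-\kappa\sum_{k=1}^N|\Delta_ie_k|\Big)$$
is unbounded above over the chains in every portion of $P$.

\begin{Co}\label{Cdom}
If $Q\subset E$, then some sweep separates all pairs $(f,g)\in Q\times Q$ for which $f-g$ is dominant on $P$.
\end{Co}
\noindent{\bf Proof}\ Let $h=f_0-g_0$ be dominant with constant $\kappa$, and put $m=(f_0+g_0)/2$. Let $Z$ consist of the pairs $(f,g)\in Q\times Q$ such that $f-f_0$ and $g-g_0$ are combinations of the $e_k$ with coefficients of modulus less than $\kappa/2$. This is a neighborhood of $(f_0,g_0)$, and
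$$D_Z(s,t)\ge m(s)-m(t)+\frac12\Big(|h(s)-h(t)|-\kappa\sum_k|e_k(s)-e_k(t)|\Big).$$
The terms in $m$ telescope, so $Z$ is steep. By the Lindel\"of property, countably many such neighborhoods cover the pairs in question. Apply Theorem \ref{Tsep}.\eop

\section{Timing sampling below the rate of innovation}

In this section, we assemble sweeps into arrays. A \emph{window} is a segment $I\times\{y\}$ together with a sweep for the compact set $\{f(\cdot,y)|_I:f\in B\}$. We consider families of disjoint windows that are invariant under $L\Z^{d+1}$ for a positive integer $L$, with finitely many windows per period. Such a family is \emph{decisive} if two signals of $B$ coincide whenever they touch the sweep at a common time in every window.

\begin{Lm}\label{Lwin}
A decisive family with $n$ windows per period gives an array of C-TEMs that fires once in each window, has firing rate $n/L^{d+1}$, and is injective on $B$. Its decoder is uniformly continuous: for each $\eps>0$ there is $\gamma>0$ such that $\|f-g\|_{L^\infty}\le\eps$ whenever the spike times of $f,g\in B$ differ by at most $\gamma$ in every window.
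\end{Lm}
\noindent{\bf Proof}\ In each window, let the sensor fire at the first meeting of its input with the sweep. This rule is causal. To see that it is a C-TEM, let $[a,b]$ with sweep $\Psi$ be the window that follows the one containing $t_{n-1}$. The function $m(t)=\max_{f\in B}f(t,y)$ is continuous. Take $\Phi_n=m+\Psi(a)-m(a)$ before $a$, $\Phi_n=\Psi$ on $[a,b]$, and $\Phi_n=\Psi(b)$ afterwards. The rate and the injectivity are immediate.

Suppose that uniform continuity fails. Then there are $f_j,g_j\in B$ whose spike times differ by at most $1/j$, and points $z_j$ with $|f_j(z_j)-g_j(z_j)|>\eps$. By periodicity we may take $z_j\in[0,L]^{d+1}$. Along a subsequence, the signals converge locally uniformly to some $f\neq g$ in $B$, and the spike times converge in every window. As touching is a closed condition, $f$ and $g$ touch at a common time in every window. This is a contradiction.\eop

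Our main theorem decides, for every compactly supported generator, whether the rate of innovation can be beaten.

\begin{Tm}\label{Tmain}
Let $\varphi\ne0$ be continuous and supported in $[0,S]^{d+1}$. For all $1\le p,q\le\infty$ and $\alpha\ge0$, the following hold.
\begin{enumerate}
\item[(i)] $\rho_{IF}(\varphi)=1$.
\item[(ii)] If $r(\varphi)=0$, that is, if \eqref{quot} holds for all $y$ and $k$, then $\rho_C(\varphi)=1$.
\item[(iii)] If $r(\varphi)\ge1$, then
$$\frac1{1+r(\varphi)}\le\rho_C(\varphi)\le1-\frac1{S^{d+1}}.$$
\end{enumerate}
The upper bounds in (ii) and (iii) are approached by arrays with uniformly continuous decoders.
\end{Tm}

For (iii), we first show that any roughness saves one spike.

\begin{Lm}\label{Lsave}
Let $E\subset C[0,1]$ have dimension $N$ and roughness $r(E)\ge1$, and let $Q\subset E$ be compact and nonempty. There are $N-1$ disjoint compact intervals in $(0,1)$, each with a sweep, such that two members of $Q$ that touch at a common time in each interval are equal.
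\end{Lm}
\noindent{\bf Proof}\ Choose $x_1,\dots,x_N\in(0,1)$ and a basis of $E$ with $e_k(x_l)=\delta_{kl}$. Remove from $[0,1]$ the endpoints, the points $x_l$ and the common zeros of $E$. The removed set is compact, and all members of $E$ have bounded variation on it. The rest is a countable union of compact intervals, on each of which some $e_j$ has no zero. Since $r(E)\ge1$, one of these intervals $I$, with its index $j$, is not a countable union of compact sets on which the vector function
$$\beta=(\beta_1,\dots,\beta_N),\qquad\beta_k=e_k/|e_j|,$$
has bounded variation.

Let $P_0$ be the set of points of $I$ that have no neighborhood in $I$ covered by countably many such compact sets. By the Lindel\"of property, $I\setminus P_0$ has such a cover, so $P_0$ is nonempty and compact. Moreover, $\beta$ has unbounded variation on every portion of $P_0$. Otherwise the closure of that portion, together with the cover of $I\setminus P_0$, would cover a neighborhood of a point of $P_0$.

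For a chain, put
$$A_l=\sum_i\Big(|\Delta_i\beta_l|-\frac1{2N}\sum_k|\Delta_i\beta_k|\Big),\qquad\mbox{so that}\qquad\sum_{l=1}^NA_l=\frac12\sum_i\sum_k|\Delta_i\beta_k|.$$
There are an index $l$ and a portion $P_1$ of $P_0$ such that $A_l$ is unbounded above on every portion of $P_1$. If not, shrinking $N$ times would give a portion on which all $A_l$ are bounded above, and $\beta$ would have bounded variation there. The closure $P$ of $P_1$ is perfect. Also $l\ne j$, since $\beta_j$ is constant.

Suppose that $h=\sum_kw_ke_k$ satisfies
\begin{equation}\label{cone}
w_l\ne0,\qquad |w_k|\le\frac{|w_l|}{4N}\quad(k\ne j,l).
\end{equation}
Then $h/|e_j|$ is dominant on $P$ in the span of the $\beta_k$: with $\kappa=|w_l|/(4N)$, the defining sum is at least $|w_l|A_l$. Apply Corollary \ref{Cdom} to $\{f/|e_j|:f\in Q\}$ on $I$, and multiply the resulting sweep by $|e_j|$. This gives a sweep for $Q$ on $I$ that separates all pairs whose difference satisfies \eqref{cone}.

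Put $M=\max_k\max_I|\beta_k|$ and $\gamma=1/(8N(1+M))$. For each $k\ne j,l$, choose an interval $I_k$ around $x_k$ on which $|e_i-\delta_{ik}|\le\gamma$ for all $i$, and give it any sweep. Take these $N-2$ intervals disjoint from each other and from $I$.

Let $f,g\in Q$ touch at a common time in all $N-1$ intervals. Then $h=f-g=\sum_k w_ke_k$ has a zero in each of them. Hence
$$|w_k|\le\gamma\|w\|_1\quad(k\ne j,l),\qquad |w_j|\le M\sum_{k\ne j}|w_k|.$$
It follows that $\|w\|_1\le(1+M)(|w_l|+N\gamma\|w\|_1)$, and so $\|w\|_1\le2(1+M)|w_l|$. If $w\ne0$, this implies \eqref{cone}, which the sweep on $I$ excludes. Thus $f=g$.\eop

\noindent{\bf Proof of Theorem \ref{Tmain}}\ All lower bounds are in Theorem \ref{Tlow}. For the upper bounds, let $L$ be a large multiple of $S$ and put $\Omega=[0,L]^{d+1}$. The space $V|_\Omega$ has dimension at most $(L+S)^{d+1}$. We determine $f|_\Omega$ by spikes in $(0,L)\times[0,L)^d$, extend the construction periodically, and let $L\to\infty$.

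(i) Choose a finite set $Y\subset[0,1)^d$ such that a signal vanishing on $[0,1]\times Y$ vanishes on $[0,1]^{d+1}$, and let $\Gamma=Y+\Z^d$. The functionals
$$f\mapsto\int_0^tf(u,y)e^{\alpha u}du,\qquad 0<t<L,\quad y\in\Gamma\cap[0,L)^d,$$
span the dual of $V|_\Omega$. Select a basis among them. It remains a basis when the limits of integration are moved slightly within $[0,L]$. Take short disjoint time intervals around the selected points $(t,y)$, and one more just after time $0$ at each sensor.

The integrator is bounded in modulus by a constant times $t-t_{n-1}$. A test function that stays above this bound until the next interval, and falls below its negative within that interval, produces the next spike there. Since
$$e^{\alpha t_n}\Phi_n(t_n)=\int_{t_{n-1}}^{t_n}f(u,y)e^{\alpha u}du,$$
the spikes give the values of the perturbed basis, and hence $f|_\Omega$. There are at most $(L+S)^{d+1}+L^d\,\#Y$ of them.

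(ii) Choose $\dim V|_\Omega$ interior points of $\Omega$ whose evaluations form a basis of the dual. This property survives small perturbations. Short windows around these points, with arbitrary sweeps, therefore give a decisive family. Apply Lemma \ref{Lwin}.

(iii) By shift invariance, there is $y\in[0,1)^d$ such that the restriction $E$ of $V$ to $[0,1]\times\{y\}$ has $r(E)\ge1$. Let $N=\dim E$, and consider the $n=(L/S)^{d+1}$ segments
$$([0,1]\times\{y\})+Sm,\qquad m\in\{0,\dots,L/S-1\}^{d+1}.$$
The restriction of $f_c$ to such a segment involves only the $c_k$ with $k\in Sm+\{1-S,\dots,0\}^{d+1}$. These index sets are disjoint. Hence the subspace $K\subset V|_\Omega$ of functions vanishing on all the segments has dimension at most $(L+S)^{d+1}-nN$.

On each segment place the $N-1$ windows of Lemma \ref{Lsave}. As in (ii), add $\dim K$ short windows around interior points whose evaluations form a basis of the dual of $K$. These points lie off the segments, so all windows can be taken disjoint. If two signals touch at a common time in every window, then their difference on $\Omega$ belongs to $K$ by Lemma \ref{Lsave}, and the added windows force it to vanish. So the family is decisive. It has at most $(L+S)^{d+1}-(L/S)^{d+1}$ windows per period, and Lemma \ref{Lwin} completes the proof.\eop

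For typical generators the saving is as large as it can be. Let $\omega$ be continuous and strictly increasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(h)/h\to\infty$ as $h\to0$. Let $X_{\omega,S}$ be the closure of the Lipschitz functions supported in $[0,S]^{d+1}$ in the norm
$$\|\varphi\|_{L^\infty}+\sup_{z\ne z'}\frac{|\varphi(z)-\varphi(z')|}{\omega(|z-z'|)}.$$
Lipschitz generators of compact support have $\rho_C=1$, so the condition on $\omega$ cannot be omitted below.

\begin{Tm}\label{Tgen}
Let $1\le p,q\le\infty$.
\begin{enumerate}
\item[(i)] For a residual set of $\varphi\in X_{\omega,S}$, one has $\rho_C(\varphi)=S^{-(d+1)}$. This rate is attained with a uniformly continuous decoder.
\item[(ii)] For a residual set of $\varphi\in W_0$, there is a single window whose spike time is an injective function on $B$. In particular, $\rho_C(\varphi)=0$.
\end{enumerate}
\end{Tm}
\noindent{\bf Proof}\ In case (i), let $X=X_{\omega,S}$ and $\mathcal K=\{1-S,\dots,0\}^{d+1}$. In case (ii), let $X=W_0$ and $\mathcal K=\Z^{d+1}$. Put $I=[0,\frac12]$, $y_0=(\frac12,\dots,\frac12)$ and $e_k(x)=\varphi((x,y_0)-k)$. Then $f_c(\cdot,y_0)=\sum_{k\in\mathcal K}c_ke_k$ on $I$.

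For a compact interval $J\subset(0,\frac12)$ with distinct rational endpoints, $k\in\mathcal K$ and a positive integer $M$, let $G(J,k,M)$ be the set of $\varphi\in X$ for which some chain in $J$ satisfies
\begin{equation}\label{gen}
\sum_i|\Delta_ie_k|>M\Big(1+\sum_{l\ne k}\sum_i|\Delta_ie_l|\Big).
\end{equation}
For a fixed chain both sides are continuous on $X$, so this set is open.

It is also dense. The compactly supported Lipschitz functions in $X$ are dense, and for such a $\varphi$ the sum $\sum_l\sum_i|\Delta_ie_l|$ is bounded over all chains in $I$. Let $\chi$ be a Lipschitz function supported in $(0,1)^{d+1}$ and equal to $1$ on $J\times\{y_0\}$. Add to $\varphi$ the function
$$\chi((x,y)+k)\,\frac An\sin nx .$$
Among the $e_l$ on $I$, this changes only $e_k$, and the variation of the change on $J$ tends to $2A|J|/\pi$ as $n\to\infty$. So \eqref{gen} holds for a fixed large $A$ and all large $n$. The added functions have a fixed support and bounded Lipschitz constants, and tend to $0$ uniformly. Hence they tend to $0$ in $X$; in case (i) this uses $\omega(h)/h\to\infty$.

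Let $\varphi$ belong to all the sets $G(J,k,M)$. Fix $k\in\mathcal K$ and rational numbers $\theta$ and $\eps>0$. Let $Z$ be the set of pairs $(f_c(\cdot,y_0)|_I,f_{c'}(\cdot,y_0)|_I)$ with $\|c\|_\infty,\|c'\|_\infty\le1$, $c_k\ge\theta+\eps$ and $c'_k\le\theta-\eps$. If $Z$ is nonempty, then
$$D_Z(s,t)\ge\theta(e_k(s)-e_k(t))+\eps|e_k(s)-e_k(t)|-\sum_{l\ne k}|e_l(s)-e_l(t)|.$$
The first term telescopes, so \eqref{gen} with $M\to\infty$ shows that $Z$ is steep on $I$. By Theorem \ref{Tsep}, one sweep separates all these countably many sets. If $f_c,f_{c'}\in B$ touch it at a common time, then $c_k=c_k'$ for all $k\in\mathcal K$.

In case (ii), this is the asserted injectivity. Repeating the window with arbitrarily large period gives $\rho_C(\varphi)=0$. In case (i), the translates of the window by $S\Z^{d+1}$ form a decisive family of rate $S^{-(d+1)}$. The matching lower bound follows from Theorem \ref{Tlow} and \eqref{rS}.\eop

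The generators whose shifts form a Riesz sequence make up an open subset of $W_0$. Thus Theorem \ref{Tgen}(ii) applies to a typical space of \cite[Example 2.1]{js}.

We end with explicit generators. For $\frac14\le\lambda<1$, put $\nu=\frac12-\lambda$. By the contraction principle, there is a unique $\psi\in C[0,1]$ with $\psi(0)=0$, $\psi(1)=2\lambda$ and
\begin{equation}\label{self}
\psi\Big(\frac x2\Big)=\lambda\psi(x),\qquad\psi\Big(\frac{1+x}2\Big)=\nu\psi(x)+\lambda(x+2\lambda),\qquad0\le x\le1.
\end{equation}
Define a continuous function $\phi_\lambda$, supported in $[0,3]$, by
$$\phi_\lambda(x)=\psi(x),\quad\phi_\lambda(1+x)=x+2\lambda-2\psi(x),\quad\phi_\lambda(2+x)=\psi(x)-x-2\lambda+1$$
for $0\le x\le1$. Substitution shows that $\phi_\lambda(x)=\sum_{k=0}^3h_k\phi_\lambda(2x-k)$ with mask $(h_k)=(\lambda,\lambda+\frac12,1-\lambda,\nu)$. These are classical four-coefficient refinable functions \cite{ch}. The values $\lambda=\frac14$, $\frac12$ and $\frac{1+\sqrt3}4$ give the quadratic B-spline, the hat function and the Daubechies scaling function \cite{da}.

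\begin{exam}\label{Ex}
Let $\varphi_\lambda(x,y)=\phi_\lambda(x)\prod_{i=1}^d\max\{0,1-|y_i-1|\}$. For all $1\le p,q\le\infty$,
$$\rho_C(\varphi_\lambda)=\begin{cases}1,&\frac14\le\lambda<\frac34,\\[2pt] \frac12,&\frac34\le\lambda<1.\end{cases}$$
In the second case, the rate is attained with a uniformly continuous decoder by sensors on $\Z^d$ that fire once in each interval $[2n,2n+1]$.
\end{exam}
\noindent{\bf Proof}\ Let $J$ be a dyadic interval of generation $n$. By \eqref{self}, $\psi|_J$, rescaled to $[0,1]$, equals $\gamma_J\psi$ plus an affine function, where $\gamma_J$ is a product of $n$ factors $\lambda$ or $\nu$. Over one generation, $\sum_J|\gamma_J|=\sigma^n$ with $\sigma=\lambda+|\nu|$.

If $\lambda<\frac34$, then $\sigma<1$. Successive piecewise linear dyadic interpolants of $\psi$ differ by a function of variation $O(\sigma^n)$. Hence $\psi$ has bounded variation, and Theorem \ref{Tmain}(ii) applies.

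Let $\lambda\ge\frac34$, so that $\sigma\ge1$. Suppose that $\psi$ has bounded variation, and put $v(J)=\min_{\theta\in\R}{\rm Var}(\psi-\theta x;J)$. Then $v(J)=|\gamma_J|\,v([0,1])$. Also $v([0,1])>0$, since $\psi(\frac12)=2\lambda^2\ne\lambda$. If $\theta$ is optimal for $[0,1]$, then for each generation
$$v([0,1])=\sum_J{\rm Var}(\psi-\theta x;J)\ge\sum_Jv(J)=\sigma^nv([0,1]).$$
So $\sigma=1$, and $\theta$ is optimal for every dyadic $J$. The variation of $\psi-\theta x$ on $J$ is $\int_J|\psi'-\theta|$ plus a term independent of $\theta$. Thus $\theta$ is a median of $\psi'$ on every dyadic interval, and the Lebesgue density theorem gives $\psi'=\theta$ almost everywhere. Differentiating \eqref{self} yields $\theta/2=\lambda\theta$ and $\theta/2=\nu\theta+\lambda$, which is impossible. Since all $\gamma_J\ne0$, it follows that $\psi$ has unbounded variation on every interval.

Each trace $f(\cdot,y)$ has the form $g=\sum_nc_n\phi_\lambda(\cdot-n)$, and for $0\le x\le1$,
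\begin{equation}\label{loc}
g(n+x)=c_{n-1}+(c_{n-1}-c_{n-2})(x+2\lambda-1)+(c_n-2c_{n-1}+c_{n-2})\psi(x).
\end{equation}
Hence $r(\varphi_\lambda)\le1$, and Theorem \ref{Tlow} gives $\rho_C(\varphi_\lambda)\ge\frac12$.

In the span of $1,x,\psi$, every function with a nonzero coefficient of $\psi$ is dominant on $[0,1]$. Use the sweep of Corollary \ref{Cdom} in all the windows $[2n,2n+1]\times\{y\}$, $y\in\Z^d$. Suppose that two signals of $B$ touch at a common time in each window. Let $(c_n)$ be the coefficients of the difference of their traces at one sensor, and let $2n+x_n$ be the common times. Separation and \eqref{loc} give two equations for each spike:
$$c_{2n}-2c_{2n-1}+c_{2n-2}=0,\qquad c_{2n-1}+(c_{2n-1}-c_{2n-2})\xi_n=0,$$
where $\xi_n=x_n+2\lambda-1\in[\frac12,2]$. Eliminating $c_{2n-1}$, we get $(1+\xi_n)c_{2n}=(\xi_n-1)c_{2n-2}$, so $|c_{2n}|\le\frac13|c_{2n-2}|$ for all $n\in\Z$. The sequence is bounded, so its even terms vanish, and then so do its odd terms. The traces on $\Z^d$ determine the signal. Hence the family is decisive, and Lemma \ref{Lwin} gives the rate $\frac12$.\eop

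\end{document}
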